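# NULL-ZO: Query-Optimal Zeroth-Order Gradient Estimation without Subspace Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning is used when memory is scarce, yet the usual way to accelerate it spends memory on a basis of the subspace where gradients concentrate. For a rank-$r$ subspace in dimension $d$, we show that conventional ZO estimators need $\Omega(dr)$ bits to improve on isotropic perturbations. **To remove this cost**, we propose NULL-ZO, which exploits the subspace without ever representing it. It uses three loss evaluations per minibatch to cancel gradient noise along one direction at a time, and then discards what it has learned. Suppose that the second moment of the stochastic gradient has spectrum $\lambda_1,\dots,\lambda_d$, with unknown eigenvectors. NULL-ZO estimates the gradient to accuracy $\varepsilon$ from

$$
O\Big(\varepsilon^{-2}\Big[\Big(\sum_j\sqrt{\lambda_j}\Big)^2+d\sum_j\min\{\lambda_j,\varepsilon\}\Big]\Big)
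$$

minibatches while holding $O(\sum_j\min\{1,\lambda_j/\varepsilon\})$ numbers. This is $O(r)$ numbers at rank $r$, and $O(1/\varepsilon)$ for every spectrum. Up to a constant factor, no method with a bounded number of evaluations per minibatch uses fewer minibatches, even with unlimited memory. At rank $r$, the working memory is optimal up to word length. The estimator also gives an in-place method for smooth nonconvex fine-tuning, in which the gradient subspace may change arbitrarily with the weights.

## 1 Introduction

**MeZO** fine-tunes a language model with forward passes alone. It regenerates perturbations from seeds and updates the weights in place (Malladi et al., 2023). Its perturbations are isotropic, so estimating a $d$-dimensional gradient to accuracy $\varepsilon$ takes about $d/\varepsilon^2$ minibatches, however concentrated the gradients are.

Subspace methods reduce this cost by remembering where the gradients lie. **AIM-ZO**, for example, keeps a $d\times K$ basis for each layer and refreshes it from activations (Xie et al., 2026). Such a design faces two difficulties. **1)** Its memory grows with the **product of the dimension and the maintained width**. **2)** The basis has to **keep up with the gradients**, which the analysis of AIM-ZO ensures through burn-in, eigengap and drift assumptions. Both come from storing the subspace, so we ask:

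> ***How much must a ZO method remember to exploit low-dimensional gradient structure optimally?***

One might expect the answer to be the size of a basis. We show that it is the size of a single coefficient vector in that basis. NULL-ZO first measures the mean gradient on a small random sketch. For each remaining direction, it tilts the perturbation until the minibatch noise cancels, and uses the sketch to undo the tilt. The tilt is then forgotten. Relearning it for every direction costs only a constant factor more than the best strategy with unlimited memory. Our contributions are as follows:

- We determine the query complexity of gradient estimation from loss feedback for every spectrum, with no logarithmic gap, and **attain it with dimension-free working memory** (Theorems 1 and 2).
- We identify the memory that is needed. Conventional estimators require $\Omega(dr)$ bits, whereas general estimators require $\Omega(r)$ bits and can do with $O(r)$ words (Proposition 1 and Theorem 3).
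- We give an in-place fine-tuning guarantee for rank-one perturbations, with no burn-in, eigengap or drift condition (Theorem 4).

**Table 1.** Gradient estimation with a hidden subspace of rank $r\le1/\varepsilon$ and a bounded number of evaluations per minibatch.

| Method | Minibatches | Working memory |
|---|---|---|
| Isotropic or coordinate perturbations | $O(d/\varepsilon^2)$ | $O(1)$ words |
| Averages of unbiased conventional estimators | $\Omega(d/\varepsilon^2)$ | up to $dr/32-1$ bits |
| Any algorithm | $\Omega(r/\varepsilon^2+dr/\varepsilon)$ | unlimited |
| **NULL-ZO** | $O(r/\varepsilon^2+dr/\varepsilon)$ | $O(r)$ words |

## 2 Related Work

**Zeroth-Order Optimization.** Isotropic estimators pay a factor $d$ in nonconvex optimization (Ghadimi and Lan, 2013). For unstructured convex problems this factor is unavoidable (Duchi et al., 2015). In first-order convex optimization, optimal query complexity can require superlinear memory (Marsden et al., 2022). Our problem behaves in the opposite way.

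**Maintained Subspaces.** AGZO, ZO-Act and AIM-ZO build a basis from current, initial and accumulated activations, respectively (Lin et al., 2026; Dong et al., 2026; Xie et al., 2026). The closest method based on loss feedback is ASEBO, which stores a $d\times d$ covariance of gradient estimates (Choromanski et al., 2019). Sholokhov and Rogozin (2026) obtain dimension-reduced rates by sampling from an estimated ellipsoid. All of these represent the subspace explicitly. Allen et al. (2026) use matrix sensing to exploit a different structure, the low rank of a gradient matrix. Our rank-one perturbations follow LoZO (Chen et al., 2025).

**Learning from Compressed Measurements.** Azizyan et al. (2015), Saad-Falcon et al. (2025) and Blanchard et al. (2026) learn covariances or principal directions from a few measurements per sample. There the subspace is the object to be learned. Here it only describes the noise.

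**Noise Cancellation and Sketching.** Our inner loop is a forward-only version of least-mean-squares noise cancellation (Widrow et al., 1975), and can be viewed as an adaptive control variate (Kim and Henderson, 2007). Ryabchenko et al. (2026) use control variates in ZO optimization to incorporate directional hints. Our proofs borrow the potential argument of Cesa-Bianchi et al. (1996), the moment condition of Bach and Moulines (2013), the sketching argument of Cohen et al. (2016), multilevel sample allocation (Giles, 2008), and the state-counting argument of Borodin and Cook (1982).

## 3 Methodology: NULL-ZO

### 3.1 Notation and setup

Fix the weights $x\in\mathbb R^d$. Each fresh minibatch $\xi$ gives an independent gradient $g=\nabla f(x;\xi)$, with $m=\mathbb Eg$ and $\Gamma=\mathbb Egg^\top$. The goal is to estimate $m$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive absolute constants.

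**Queries.** A *measurement* along $z$ returns

$$
\langle z,g\rangle=\lim_{\mu\to0}\frac{f(x+\mu z;\xi)-f(x;\xi)}{\mu}.
$$

An algorithm takes $q$ measurements per minibatch. They are chosen together, using any earlier observations, and the minibatch is not revisited. NULL-ZO has $q=2$, which means one centre evaluation and two perturbed evaluations. For differentiable losses, its finite-difference output converges to the output analyzed here as $\mu\to0$. Our lower bounds also cover finite perturbations, since any evaluation of the linear loss $\langle g,x\rangle$ is a measurement.

**Memory.** A word holds a real number or an integer of logarithmic length. Working memory includes random seeds and excludes the weights. As in MeZO, a perturbation is generated coordinate by coordinate and applied in place. The coordinates of the estimate are written once, in order, and are never read back.

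**Spectrum.** The algorithm is given a profile $\lambda_1\ge\dots\ge\lambda_d\ge0$ with tails $\tau_r=\sum_{j>r}\lambda_j$ and $\tau_0\le1$. It knows nothing about the eigenvectors of $\Gamma$. Define

$$
A=\sum_j\sqrt{\lambda_j},\qquad
D(\nu)=\sum_j\min\Big\{1,\frac{\lambda_j}{\nu}\Big\}=\min_{0\le r\le d}\Big(r+\frac{\tau_r}{\nu}\Big),
$$

$$
n^\star(\varepsilon)=\frac{A^2}{\varepsilon^2}+\frac{d\,D(\varepsilon)}{\varepsilon}. \tag{1}
$$

We take $0<\varepsilon\le\tau_0$ and abbreviate $D=D(\varepsilon)$. Then $1\le D\le\min\{d,1/\varepsilon\}$.

### 3.2 Noise cancellation along one direction

Suppose we have a sketch $\Omega\in\mathbb R^{d\times k}$ and an estimate $\widehat y\in\mathbb R^k$ of $\Omega^\top m$. To estimate $\langle z,m\rangle$ for a new direction $z$, start from $u_0=0\in\mathbb R^k$. On minibatch $t=0,\dots,n-1$, draw a uniform $w_t\in\{\pm1\}^k$, measure along $z-\Omega u_t$ and $\Omega w_t$, and set

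$$
\rho_t=\langle z-\Omega u_t,g_t\rangle,\qquad
u_{t+1}=u_t+\eta\,\rho_t\,\langle\Omega w_t,g_t\rangle\,w_t. \tag{2}
$$

This is a stochastic gradient step on $\frac12\mathbb E\rho_t^2$. It moves the perturbation towards the null space of $\Gamma$. The run returns

$$
\frac1n\sum_{t=0}^{n-1}\big(\rho_t+\langle u_t,\widehat y\rangle\big), \tag{3}
$$

where the second term restores the part of the mean removed by the tilt. The vector $u_t$ is then discarded.

### 3.3 Cascaded sketches and parameter updates

The estimate of $\Omega^\top m$ is itself obtained by cancellation from a sketch of half the width. Let $L=\lceil\log_2D\rceil$ and $r_\ell=2^\ell$ for $0\le\ell\le L$. For $\ell<L$, choose $\nu_\ell\in(\varepsilon,\tau_0]$ with $D(\nu_\ell)=r_\ell$. Set $\nu_L=\varepsilon$ and $\bar A=\sum_{\ell\le L}r_\ell\sqrt{\nu_\ell}$.

With large absolute integers $\kappa$ and $C_1$, let

$$
n_\ell=\Big\lceil C_1\Big(\frac{r_\ell}{\nu_\ell}+\frac{\bar A\sqrt{\nu_\ell}}{\varepsilon^2}\Big)\Big\rceil\ \ (\ell<L),\qquad
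n_L=\Big\lceil\frac{C_1r_L}{\varepsilon}\Big\rceil,\qquad
\eta_\ell=\frac1{n_\ell\nu_\ell}. \tag{4}
$$

The sketch $\Omega_\ell$ has $k_\ell=\kappa r_\ell$ columns, and its entries $\pm k_\ell^{-1/2}$ are uniform and $4r_\ell$-wise independent. A random polynomial over a binary field generates these entries from a seed of $4r_\ell$ words. Different sketches are independent.

> **Algorithm 1: One gradient estimate of NULL-ZO**
>
> **Require:** profile $\lambda$; accuracy $\varepsilon$; target matrix $\Omega_{L+1}:=Z\in\mathbb R^{d\times B}$ ($Z=I$ gives the full gradient).
>
> 1. For each column of $\Omega_0$, average $\lceil C_1\tau_0/\varepsilon^2\rceil$ measurements along it. Collect the averages in $\widehat y_0$.
> 2. For $\ell=0,\dots,L$:
>    - For each column $z$ of $\Omega_{\ell+1}$, run (2)–(3) on fresh minibatches with $(\Omega_\ell,\widehat y_\ell,n_\ell,\eta_\ell)$.
>    - The results form $\widehat y_{\ell+1}$. If $\ell=L$, write each result out as it is produced.
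>    - Discard $\widehat y_\ell$.

To train a matrix $W\in\mathbb R^{p\times d}$ with stochastic gradient $G$, draw $a\in\{\pm1\}^p$ and apply Algorithm 1 to a multiple of $G^\top a$. A measurement along $z$ is then the rank-one perturbation $az^\top$.

For the target, split the $d$ coordinates into $B$ groups of size at most $\lceil d/B\rceil$. Each column of $Z$ carries random signs on one group and zeros elsewhere, with the $d$ signs four-wise independent. Keep the $B$ outputs and update in place:

$$
W\leftarrow W-\alpha\,a\,(Zv)^\top,\qquad v=\widehat y_{L+1}/\|\widehat y_{L+1}\|, \tag{5}
$$

with $v=0$ if $\widehat y_{L+1}=0$. No information about the gradients is carried to the next update.

## 4 Analysis of NULL-ZO Components

This section bounds the cost of Algorithm 1, compares it with lower bounds on queries and memory, and applies it to fine-tuning. The proofs are in Appendices A–D.

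### 4.1 Estimating gradients without a stored basis

**Assumption 1 (Gradient structure).** For every $r\ge0$, the eigenvalues of $\Gamma$ after the $r$ largest sum to at most $\tau_r$.

This is a distributional form of the shared-subspace residual of Xie et al. (2026), stated at every rank.

**Assumption 2 (Gradient scale).** $\mathbb E[\|g\|^2gg^\top]\preceq\Gamma$.

Assumption 2 holds whenever $\|g\|\le1$. Let $\mathcal P(\lambda)$ be the set of laws satisfying both assumptions.

**Theorem 1 (Estimation with dimension-free memory).** Let the law of $g$ lie in $\mathcal P(\lambda)$. Let $Z$ be independent of all other randomness, with $\mathbb EZZ^\top=I$. Then Algorithm 1 satisfies

$$
\Pr\big(\|\widehat y_{L+1}-Z^\top m\|\le\varepsilon\big)\ge0.99 .
$$

Apart from the description of $Z$, it uses $O(D)$ words. The number of minibatches is

$$
\underbrace{O\Big(\frac{\min\{A^2,D\}}{\varepsilon^2}\Big)}_{\text{averaging}}
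+\underbrace{O\Big(\frac{(B+D)D}{\varepsilon}\Big)}_{\text{cancellation}}. \tag{6}
$$

In particular, $Z=I$ gives an $\varepsilon$-accurate gradient from $O(n^\star(\varepsilon))$ minibatches.

Isotropic perturbations cost $d\varepsilon^{-2}\sum_j\lambda_j$. In the second term of (1), every eigenvalue in this expression is clipped at $\varepsilon$. The first term is the cost when $\Gamma$ is known, attained by measuring along its $j$th eigenvector with probability proportional to $\sqrt{\lambda_j}$.

### 4.2 Decoupling memory from query complexity

We first show that storing a basis, a covariance matrix or the entire history cannot improve Theorem 1.

**Theorem 2 (Unlimited-memory benchmark).** Let $\varepsilon\le c\tau_0$. Suppose that an algorithm takes $q$ measurements on each of $n$ minibatches and returns $\widehat m$ with $\Pr(\|\widehat m-m\|\le\varepsilon)\ge0.9$ for every law in $\mathcal P(\lambda)$. Then

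$$
n\ge c\,n^\star(\varepsilon)/q^2 .
$$

For every fixed $q\ge2$, the minimax complexity is therefore $\Theta(n^\star(\varepsilon))$. Side information such as activations can remove the term $dD/\varepsilon$ by revealing $\Gamma$. Memory alone cannot.

Next we show why the usual design cannot give Theorem 1. Call an estimator *conventional* if it has the form $\widehat g=Rg$, where $R$ is a random matrix of rank at most $q$, independent of $g$, with $0\preceq\mathbb ER\preceq I$. This covers isotropic, importance-sampled and shared-and-sampled perturbations whose law is fixed before the minibatch is drawn. A state of $S$ bits selects among at most $2^S$ such estimators, however that state was computed.

**Proposition 1 (Conventional estimators must store the subspace).** Let $r\le d$ and $S\le dr/32-1$. For any family of $2^S$ conventional estimators, there is a law with $\|g\|\le1$ and $\operatorname{rank}\Gamma\le r$ under which every member satisfies

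$$
\underbrace{\mathbb E\|Rg\|^2}_{\text{second moment}}
+\frac{2d}{q}\,\underbrace{\mathbb E\,g^\top(I-\mathbb ER)g}_{\text{missed energy}}
\ \ge\ \frac{d}{128q}.
$$

Such a method either has the isotropic variance or misses a constant share of the gradient energy. NULL-ZO avoids this choice because it never estimates the gradient of an individual minibatch.

Some memory is still necessary. The *rank-$r$ profile* has $\lambda_1=\dots=\lambda_r=1/r$ and all other entries zero.

**Theorem 3 (Memory lower bound).** Take the rank-$r$ profile with $r$ dividing $d$. Suppose that an algorithm has the success guarantee of Theorem 2 and holds at most $S$ bits, counters included, whenever it writes an output coordinate. Even with free read-only randomness, it needs

$$
n\ \ge\ \frac d{4q}\Big(\frac{c\,4^{-S/r}}{\varepsilon^2}-1\Big).
$$

Thus $O(r)$ bits improve on $d/\varepsilon^2$ by at most a constant factor, while $O(r)$ words attain the unlimited-memory optimum.

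### 4.3 In-place fine-tuning with a changing subspace

**Theorem 4 (In-place fine-tuning).** Let $F:\mathbb R^{p\times d}\to\mathbb R$ have a $\beta$-Lipschitz gradient, with $F(W_0)-\inf F\le\Delta$. Suppose that at every $W$ the stochastic gradient satisfies $\mathbb EG=\nabla F(W)$ and $\|G\|_F\le1$, and that $\mathbb EG^\top G$ satisfies Assumption 1. Put $\mathcal L=\log(2d/\varepsilon)$.

With the parameters of Appendix D, the updates (5), stopped at a random iteration, give $\mathbb E\|\nabla F(W)\|_F\le\varepsilon$. They use

$$
O\Big(\Big(1+\frac{\beta\Delta p}{\varepsilon^2}\Big)\mathcal L\,n^\star(\varepsilon)\Big)\ \text{minibatches}
\quad\text{and}\quad
O\big(\min\{d,\sqrt{\mathcal L}/\varepsilon\}+\mathcal L\big)\ \text{words}.
$$

For $p=1$, the same holds with $\mathcal L=1$.

Suppose, for example, that at each $W$ some rank-$r$ subspace captures all but $\tau$ of the energy of the rows of $G$. For $\varepsilon^2\le\beta\Delta p$, the count is

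$$
O\Big(\mathcal L\,\beta\Delta p\Big[\frac{r+d\tau}{\varepsilon^4}+\frac{dr}{\varepsilon^3}\Big]\Big),
$$

compared with $O(\beta\Delta pd/\varepsilon^4)$ for isotropic perturbations. The subspaces at different values of $W$ need not be related.

## 5 Conclusion

Low-dimensional gradient structure can be exploited optimally from loss feedback without being stored. NULL-ZO matches the unlimited-memory query complexity of gradient estimation for every spectrum, and its working memory is proportional to the effective rank.

The results are theoretical, and their optimality concerns gradient estimation with bounded populations and fresh minibatches. We do not prove a matching lower bound for Theorem 4. When $p>1$, a method with more memory may do better by sharing information across rows. NULL-ZO also needs a bound on the spectrum, and we have not analyzed rounding. Whether two evaluations per minibatch suffice with the same memory remains open.

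## Key Notation

| Symbol | Description |
|---|---|
| $g,m,\Gamma$ | Stochastic gradient, its mean and its second moment |
| $\tau_r,A,D(\nu)$ | Tail energy, sum of square roots and effective rank of the profile |
| $\Omega_\ell,r_\ell,k_\ell,\nu_\ell$ | Sketch, rank scale, width and ridge at level $\ell$ |
| $h,X$ | Sketched gradient $\Omega^\top g$ and matrix $\Gamma^{1/2}\Omega$ |
| $e_\ell,\zeta_\ell$ | Total error and newly added error at level $\ell$ |
| $q,S$ | Measurements per minibatch and bits of state |

## A Gradient Estimation without a Stored Basis

### A.1 Conditions and cost

In the error bounds below, $C$ does not depend on $\kappa$ or $C_1$. We first take $\kappa$ large and then take $C_1\ge16\kappa$ large. By (4), $\eta_\ell r_\ell\le1/C_1$ and $\eta_\ell k_\ell\le1/16$.

Assumption 1 and the second formula for $D(\nu)$ give

$$
\sum_j\min\{\lambda_j(\Gamma),\nu\}\le\nu D(\nu). \tag{7}
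$$

The function $\nu D(\nu)$ is nondecreasing and at most one, and $r_\ell/2\le D(\nu_\ell)\le r_\ell$. Hence

$$
\nu_j\le2^{1+i-j}\nu_i\quad(i\le j),\qquad r_\ell\nu_\ell\le2. \tag{8}
$$

Summing geometric series gives

$$
\bar A\le2\sum_j\sum_\ell\min\{\sqrt{\nu_\ell},\lambda_j/\sqrt{\nu_\ell}\}\le CA,
\qquad
\bar A\le\sum_\ell\sqrt{2r_\ell}\le C\sqrt D.
$$

Step 1 costs $O(\tau_0/\varepsilon^2)$ minibatches, and $\tau_0\le\min\{A^2,D\}$. The levels $\ell<L$ cost

$$
\sum_{\ell<L}k_{\ell+1}n_\ell=O(D^2/\varepsilon+\bar A^2/\varepsilon^2).
$$

The last level costs $Bn_L=O(BD/\varepsilon)$. This proves (6).

At any time, the algorithm holds at most two seeds, two sketch estimates, the vectors $u_t,w_t$, the schedule and a running sum. These take $O(D)$ words. It remains to bound the error.

### A.2 Properties of the sketches

Fix a level $\ell\le L$ and suppress its index. Define

$$
T=\Gamma^{1/2}(XX^\top+\nu I)^{-1}X,\qquad
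M=\nu TT^\top+\mathbb E_g\big[(1+\|h\|^2)(g-Th)(g-Th)^\top\big].
$$

The matrix $T$ is the ridge regression of $g$ on $h$. It appears only in the analysis.

**Lemma 1.** With probability at least $0.995$, all of the following hold at every level.

- **(a)** $\frac12(\Gamma+\nu I)\preceq XX^\top+\nu I\preceq2(\Gamma+\nu I)$.
- **(b)** $\mathbb E_g[\|h\|^2\langle h,\delta\rangle^2]\le4\|X\delta\|^2+4\nu\|\delta\|^2$ for all $\delta\in\mathbb R^k$.
- **(c)** $\operatorname{tr}M\le12\nu r$.
- **(d)** $\operatorname{tr}(\Omega_{\ell+1}^\top M_\ell\Omega_{\ell+1})\le2\operatorname{tr}M_\ell$ for $\ell<L$, and $\operatorname{tr}(\Omega_0^\top\Gamma\Omega_0)\le2\tau_0$.

*Proof.* For independent signs and a unit vector $v$, Bernstein's moment inequality for averages of subexponential variables gives

$$
\big\|\,\|\Omega^\top v\|^2-1\big\|_{L^{2r}}\le C\big(\sqrt{r/k}+r/k\big)\le C/\sqrt\kappa. \tag{9}
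$$

The $2r$th power has degree $4r$ in the entries, so (9) also holds for our sketch.

**(a)** Put $\Sigma=\Gamma(\Gamma+\nu I)^{-1}$. Then $\|\Sigma\|\le1$, and $\operatorname{tr}\Sigma\le r$ by (7). Order its eigenvectors by decreasing eigenvalue and split them into consecutive groups of size $r$. If $\sigma_i$ is the largest eigenvalue in group $i$, then $\sum_i\sigma_i\le1+\operatorname{tr}\Sigma/r\le2$.

Let $\Delta_{ij}$ be the norm of $\Omega\Omega^\top-I$ compressed to the span of groups $i$ and $j$. A $1/4$-net of size $9^{2r}$ and (9) give $\|\Delta_{ij}\|_{L^{2r}}\le C/\sqrt\kappa$. Moreover,

$$
\|\Sigma^{1/2}(\Omega\Omega^\top-I)\Sigma^{1/2}\|^2\le\sum_{i,j}\sigma_i\sigma_j\Delta_{ij}^2 .
$$

The right side has $L^r$ norm at most $C/\kappa$. It is therefore at most $1/4$ except with probability $(C/\kappa)^r$, which gives (a).

**An auxiliary event.** Write $g=g_++g_-$, where $g_+$ is the projection onto the eigenvectors of $\Gamma$ with eigenvalue above $\nu$. Put

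$$
\chi=\max\{\|h\|^2-2\|g\|^2,0\},\qquad
Q=\nu\|\Gamma^{-1/2}g_+\|^2+\|g_-\|^2+\|\Omega^\top g_-\|^2 .
$$

Since $\max\{y-1,0\}^2\le|y|^{2r}$, equation (9) gives $\mathbb E_\Omega\chi^2\le(C/\kappa)^r\|g\|^4$. Also $\mathbb E_\Omega\|\Omega^\top g_-\|^4\le3\|g_-\|^4$. Cauchy–Schwarz, Assumption 2 and (7) yield

$$
\mathbb E_\Omega\mathbb E_g[\chi Q]
\le3(C/\kappa)^{r/2}\,\mathbb E_g\big[\|g\|^2(\nu\|\Gamma^{-1/2}g_+\|^2+\|g_-\|^2)\big]
\le3(C/\kappa)^{r/2}\nu r .
$$

Thus $\mathbb E_g[\chi Q]\le\nu$ except with probability $3r(C/\kappa)^{r/2}$. Assume this event and (a).

**(b)** We have

$$
\langle h,\delta\rangle^2\le2\|X\delta\|^2\|\Gamma^{-1/2}g_+\|^2+2\|\delta\|^2\|\Omega^\top g_-\|^2 .
$$

Hence $\mathbb E_g[\chi\langle h,\delta\rangle^2]\le2\|X\delta\|^2+2\nu\|\delta\|^2$. Now use $\|h\|^2\le2\|g\|^2+\chi$ and Assumption 2.

**(c)** Direct calculation gives

$$
(I-T\Omega^\top)\Gamma^{1/2}=\nu\Gamma^{1/2}(XX^\top+\nu I)^{-1}.
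$$

By (a), this matrix has squared norm at most $2\nu$, and $\|T\|^2\le2$. Also,

$$
\nu\|T\|_F^2+\mathbb E_g\|g-Th\|^2=\nu\operatorname{tr}\big(\Gamma(XX^\top+\nu I)^{-1}\big)\le2\nu r .
$$

Splitting $g-Th=(I-T\Omega^\top)g_++g_--T\Omega^\top g_-$ gives $\|g-Th\|^2\le6Q$. Therefore, using Assumption 2 again,

$$
\mathbb E_g[\|h\|^2\|g-Th\|^2]\le2\,\mathbb E_g\|g-Th\|^2+6\nu\le10\nu r .
$$

Adding the two bounds proves (c).

**(d)** For a fixed $H\succeq0$, the variable $\operatorname{tr}(\Omega^\top H\Omega)$ has mean $\operatorname{tr}H$ and variance at most $2(\operatorname{tr}H)^2/k$. Apply Chebyshev's inequality, using the independence of the sketches.

The total failure probability is at most

$$
\sum_{\ell\ge0}\Big[(C/\kappa)^{2^\ell}+3\cdot2^\ell(C/\kappa)^{2^{\ell-1}}+\frac{2}{\kappa2^\ell}\Big],
$$

which is below $0.005$ for large $\kappa$. ∎

From now on, condition on sketches satisfying Lemma 1.

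### A.3 One cancellation run

Part (a) gives $\|X\|^2\le3$, so $\eta\|X\|^2\le1$. For $0\le x\le1/\eta$, define the polynomials

$$
\theta(x)=\frac1n\sum_{t=0}^{n-1}(1-\eta x)^t,\qquad
\varphi(x)=\frac{1-\theta(x)}x,
$$

and put $V=X\varphi(X^\top X)$. Since $\eta n=1/\nu$,

$$
0\le\theta(x)\le\min\{1,\nu/x\},\qquad 0\le1-\theta(x)\le\min\{1,x/\nu\}. \tag{10}
$$

**Lemma 2.** Fix $z$ and an input $\widehat y=\Omega^\top m+e$. The output (3) equals

$$
\langle z,m\rangle+z^\top\Gamma^{1/2}Ve+\zeta,
$$

where $\mathbb E\zeta=0$ and

$$
\mathbb E\zeta^2\le C\,z^\top Mz\,\Big(\frac1n+\frac\eta\nu\|\theta(X^\top X)e\|^2\Big). \tag{11}
$$

*Proof.* Put $u^*=T^\top z$, $\delta_t=u_t-u^*$ and $\rho^*=\langle z,g-Th\rangle$. On minibatch $t$ we have $\rho_t=\rho^*-\langle\delta_t,h\rangle$, so

$$
2\rho_t\langle\delta_t,h\rangle=\rho^{*2}-\rho_t^2-\langle\delta_t,h\rangle^2 .
$$

Let $\mathbb E_t$ condition on the earlier minibatches and signs. Expanding (2) gives

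$$
\mathbb E_t\|\delta_{t+1}\|^2=\|\delta_t\|^2+\eta\big(\mathbb E\rho^{*2}-\mathbb E_t\rho_t^2-\|X\delta_t\|^2\big)+\eta^2k\,\mathbb E_t[\rho_t^2\|h\|^2].
$$

By Lemma 1(b),

$$
\mathbb E_t[\rho_t^2\|h\|^2]\le2\,\mathbb E[\rho^{*2}\|h\|^2]+8\|X\delta_t\|^2+8\nu\|\delta_t\|^2. \tag{12}
$$

Using $\eta k\le1/16$ and $\eta\nu=1/n$, we obtain

$$
\mathbb E\|\delta_{t+1}\|^2\le\Big(1+\frac1{2n}\Big)\mathbb E\|\delta_t\|^2+\eta\,\mathbb E[\rho^{*2}(1+\|h\|^2)]-\eta\,\mathbb E\Big[\rho_t^2+\tfrac12\|X\delta_t\|^2\Big].
$$

Note that $z^\top Mz=\nu\|\delta_0\|^2+\mathbb E[\rho^{*2}(1+\|h\|^2)]$. Dropping the negative term shows that $\mathbb E\|\delta_t\|^2\le2z^\top Mz/\nu$ for $t\le n$. Summing the recursion and then applying (12) gives

$$
\frac1n\sum_t\mathbb E\Big[\rho_t^2+\tfrac12\|X\delta_t\|^2\Big]\le2z^\top Mz,\qquad
\frac1n\sum_t\mathbb E[\rho_t^2\|h\|^2]\le50z^\top Mz. \tag{13}
$$

Next write

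$$
u_{t+1}=(I-\eta X^\top X)u_t+\eta X^\top\Gamma^{1/2}z+\iota_t .
$$

The $\iota_t$ are martingale differences. The fourth moments of random signs give, for every $v$,

$$
\mathbb E_t\langle\iota_t,v\rangle^2\le3\eta^2\,\mathbb E_t[\rho_t^2\|h\|^2]\,\|v\|^2 .
$$

For $\bar u=n^{-1}\sum_{t<n}u_t$, solving the recursion yields

$$
\mathbb E\bar u=V^\top\Gamma^{1/2}z,\qquad
\bar u-\mathbb E\bar u=\sum_{t\le n-2}\theta^{(t)}(X^\top X)\,\iota_t ,
$$

where $\theta^{(t)}(x)=n^{-1}\sum_{s=0}^{n-t-2}(1-\eta x)^s$ lies in $[0,\theta(x)]$. By (13),

$$
\operatorname{Var}\langle\bar u,e\rangle\le150\,\frac\eta\nu\,z^\top Mz\,\|\theta(X^\top X)e\|^2 .
$$

Finally, $\mathbb E_t\rho_t=\langle z,m\rangle-\langle u_t,\Omega^\top m\rangle$. The stated decomposition therefore holds with

$$
\zeta=\frac1n\sum_t(\rho_t-\mathbb E_t\rho_t)+\langle\bar u-\mathbb E\bar u,e\rangle .
$$

Both terms have mean zero, and the first has second moment at most $2z^\top Mz/n$ by (13). ∎

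### A.4 Error propagation and proof of Theorem 1

Losing a constant factor at each level would cost a power of $D$. We avoid this by following the error in coordinates where every level is a contraction.

Let $e_\ell=\widehat y_\ell-\Omega_\ell^\top m$, $v_\ell=V_\ell e_\ell$ and $\Theta_\ell=\theta_\ell(X_\ell X_\ell^\top)$. Set $v_{-1}=0$ and $\zeta_0=e_0$. Applying Lemma 2 to each column, and using $V_\ell X_\ell^\top=I-\Theta_\ell$, gives

$$
e_\ell=\Omega_\ell^\top\Gamma^{1/2}v_{\ell-1}+\zeta_\ell\quad(\ell\le L+1),\qquad
v_\ell=(I-\Theta_\ell)v_{\ell-1}+V_\ell\zeta_\ell\quad(\ell\le L). \tag{14}
$$

The vectors $\zeta_\ell$ are martingale differences across levels. Write $s_\ell=\mathbb E\|\zeta_\ell\|^2$.

From (10) and $\Gamma\preceq2(XX^\top+\nu I)$, at every level,

$$
0\preceq\Theta\preceq I,\quad
\|V\|^2\le\frac1\nu,\quad
\|\theta(X^\top X)X^\top\|^2\le\nu,\quad
\|\Gamma^{1/2}V\|^2\le4,\quad
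\|\Gamma^{1/2}\Theta\|^2\le4\nu. \tag{15}
$$

Orthogonality in (14) now gives

$$
\mathbb E\|v_\ell\|^2\le\sum_{i\le\ell}\frac{s_i}{\nu_i},\qquad
\mathbb E\|\theta_\ell(X_\ell^\top X_\ell)e_\ell\|^2\le\sum_{i\le\ell}\frac{\nu_\ell}{\nu_i}s_i .
$$

Sum (11) over the columns of $\Omega_{\ell+1}$. Use Lemma 1(c,d), and for $\ell=L$ use $\mathbb EZZ^\top=I$ in place of (d). This gives

$$
s_{\ell+1}\le\frac{C\nu_\ell r_\ell}{n_\ell}+\frac C{C_1}\sum_{i\le\ell}\frac{\nu_\ell}{\nu_i}s_i .
$$

We have $s_0\le2\varepsilon^2/C_1$ by Lemma 1(d). Equation (4) gives $\sum_\ell\nu_\ell r_\ell/n_\ell\le2\varepsilon^2/C_1$, and (8) gives $\sum_{\ell\ge i}\nu_\ell/\nu_i\le4$. For large $C_1$, summing over $\ell$ and absorbing the last term yields

$$
\sum_{\ell=0}^{L+1}s_\ell\le C\varepsilon^2/C_1. \tag{16}
$$

Unrolling (14),

$$
\Gamma^{1/2}v_L=\sum_{i\le L}\Gamma^{1/2}(I-\Theta_L)\cdots(I-\Theta_{i+1})V_i\,\zeta_i .
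$$

Each product of contractions telescopes:

$$
(I-\Theta_L)\cdots(I-\Theta_{i+1})=I-\sum_{j=i+1}^L\Theta_j(I-\Theta_{j-1})\cdots(I-\Theta_{i+1}).
$$

By (15) and (8), the matrix multiplying $\zeta_i$ has norm at most

$$
2+2\sum_{j>i}\sqrt{\nu_j/\nu_i}\le C .
$$

Orthogonality and (16) now give

$$
\mathbb E\|e_{L+1}\|^2=\mathbb E\|\Gamma^{1/2}v_L\|^2+s_{L+1}\le C\varepsilon^2/C_1 .
$$

For large $C_1$, Markov's inequality bounds the conditional failure probability by $0.005$. Together with Lemma 1, this proves Theorem 1. ∎

## B Query Complexity with Unlimited Memory

### B.1 Conditions and reduction

We use three priors, each giving $\mathcal P(\lambda)$ probability at least $0.9$. A correct algorithm must succeed with probability at least $0.81$ under each. We condition on its internal randomness throughout.

Two facts will be used repeatedly. First, a Gaussian vector, centred or not, satisfies $\mathbb E[\|g\|^2gg^\top]\preceq3(\operatorname{tr}\Gamma)\Gamma$, by Cauchy–Schwarz and the scalar bound $\mathbb EY^4\le3(\mathbb EY^2)^2$. It thus satisfies Assumption 2 when $\operatorname{tr}\Gamma\le1/3$. Multiplication by an independent Bernoulli variable preserves that assumption.

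Second, suppose that $m$ is conditionally Gaussian with covariance $\Sigma$, given information that determines $\widehat m$. Then, conditionally,

$$
\Pr(\|\widehat m-m\|\le\varepsilon)\le\sqrt e\;\mathbb Ee^{-\|\widehat m-m\|^2/(2\varepsilon^2)}
\le\frac{\sqrt e}{\sqrt{\det(I+\Sigma/\varepsilon^2)}}. \tag{17}
$$

This is at most $0.02$ if $\operatorname{tr}\Sigma\ge10^4\varepsilon^2$.

### B.2 The averaging term

Let $k=\#\{j:\lambda_j>\varepsilon\}$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $A_k=\operatorname{tr}\Lambda^{1/2}$. Suppose $k\ge1$. On the first $k$ coordinates, take

$$
g=(\Lambda^{1/2}\xi+b)/6,\qquad \xi\sim\mathcal N(0,I_k),\qquad b\sim\mathcal N(0,\Lambda/k),
$$

where $b$ is drawn once and $\xi$ is fresh for each minibatch. With probability at least $0.9$ we have $b^\top\Lambda^{-1}b\le10$. Then $\Gamma\preceq\Lambda/3$, so the law lies in $\mathcal P(\lambda)$.

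For any adaptive measurement matrices $Z_t$, the posterior of $b$ is Gaussian with precision

$$
P=k\Lambda^{-1}+\sum_tZ_t(Z_t^\top\Lambda Z_t)^\dagger Z_t^\top .
$$

Thus $\operatorname{tr}(\Lambda P)\le k^2+qn$, and Cauchy–Schwarz gives $\operatorname{tr}P^{-1}\ge A_k^2/(k^2+qn)$. By (17), $k^2+qn\ge cA_k^2/\varepsilon^2$. Since $k^2\le A_k^2/\varepsilon$ and $\varepsilon$ is small,

$$
n\ge cA_k^2/(q\varepsilon^2). \tag{18}
$$

This bound is trivial for $k=0$. Since $A^2\le2A_k^2+2d\varepsilon D$, it remains to prove $n\ge c\,dD/(q^2\varepsilon)$.

### B.3 Information about a hidden subspace

The next lemma limits how quickly any algorithm can find low-noise directions. Its main step is a matrix form of Hardy's inequality.

**Lemma 3.** Let $d\ge r\ge2q+2$ and $\sigma>0$. Let $U\in\mathbb R^{d\times r}$ be standard Gaussian, and independently let $b\sim\mathcal N(0,s^2I)$. In round $t$, an algorithm chooses $Z_t\in\mathbb R^{d\times q}$ with orthonormal columns from its earlier observations. It then observes

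$$
y_t\sim\mathcal N(Z_t^\top b,\Sigma_t),\qquad \Sigma_t=Z_t^\top UU^\top Z_t+\sigma I .
$$

With $K_t=\sum_{i\le t}Z_i\Sigma_i^{-1}Z_i^\top$,

$$
\mathbb E\log\det(I+s^2K_t)\le\frac d8+\frac{32qt}r\Big(s^2+\frac{q+1}{8r}\Big).
$$

*Proof.* Let $\mathbb E_t$ condition on $y_1,\dots,y_t$. Let $\Xi_t\in\mathbb R^{d\times r}$ be the gradient in $U$ of the log posterior density of $(U,b)$. Define

$$
J_t=\mathbb E_t[\Xi_t\Xi_t^\top],\qquad P_t=I+s^2\,\mathbb E_tK_t+J_t/(8r).
$$

Since $\Xi_0=-U$, we have $P_0=\frac98I$.

Fix $t$, and write $Z=Z_{t+1}$, $Y=Z^\top U$, $\Sigma=YY^\top+\sigma I$ and $H=\mathbb E_t\Sigma^{-1}$. Differentiating the Gaussian likelihood gives

$$
\Xi_{t+1}-\Xi_t=Z\Sigma^{-1/2}(\gamma\gamma^\top-I)\Sigma^{-1/2}Y,\qquad
\gamma=\Sigma^{-1/2}(y_{t+1}-Z^\top b).
$$

Given $U,b$ and the past, $\gamma$ is standard Gaussian. The increment therefore has conditional mean zero. Using $\mathbb E(\gamma\gamma^\top-I)^2=(q+1)I$ and $YY^\top\preceq\Sigma$, we obtain

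$$
\mathbb E_tP_{t+1}\preceq P_t+\Big(s^2+\frac{q+1}{8r}\Big)ZHZ^\top. \tag{19}
$$

Put $N=Z^\top P_t^{-1}Z$ and $\omega=\operatorname{tr}(NH)$. We claim that $\omega\le32q/r$.

Let $\Phi=\Sigma^{-1}Y$. Direct differentiation shows that the $q\times q$ matrix with entries $\mathcal D_{il}=\sum_j\partial\Phi_{lj}/\partial Y_{ij}$ is

$$
\mathcal D=\big(r-\operatorname{tr}(\Sigma^{-1}YY^\top)\big)\Sigma^{-1}-\Sigma^{-1}YY^\top\Sigma^{-1}\succeq(r-q-1)\Sigma^{-1}.
$$

Because $\sigma>0$, the posterior is smooth with Gaussian tails, and $\Phi$ and its first derivatives are bounded. Integration by parts gives $\mathbb E_t[\Xi_t\Phi^\top]=-Z\,\mathbb E_t\mathcal D$. Hence

$$
(r-q-1)\,\omega\le-\mathbb E_t\big\langle N^{-1/2}Z^\top P_t^{-1}\Xi_t,\ N^{1/2}\Phi\big\rangle_F\le\sqrt{8rq}\,\sqrt\omega .
$$

The last step is Cauchy–Schwarz with $J_t\preceq8rP_t$ and $\Phi\Phi^\top\preceq\Sigma^{-1}$. Since $r-q-1\ge r/2$, the claim follows.

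By (19) and the concavity of $\log\det$, each round increases $\mathbb E\log\det P_t$ by at most $(s^2+\frac{q+1}{8r})\,32q/r$. Finally, $\log\det P_0\le d/8$, and Jensen's inequality gives $\mathbb E\log\det(I+s^2K_t)\le\mathbb E\log\det P_t$. ∎

### B.4 Proof of Theorem 2

Put $r=\lfloor D\rfloor-1$ and $C_2=5\cdot10^7$. In both cases below, each minibatch is independently *active* with probability $\pi$, and has $g=0$ otherwise. We reveal which minibatches are active.

**Case 1: $r<\max\{C_2,2q+2\}$.** Let $\pi=10^3\varepsilon$. An active gradient equals a fixed $b\sim\mathcal N(0,I/(10d))$. With probability at least $0.9$ we have $\|b\|\le1$. The law then has rank one and trace at most $\pi\le\tau_0$, so it lies in $\mathcal P(\lambda)$.

If $n\le d/(20q\pi)$, then with probability at least $0.9$ at most $d/2$ measurements are active. The posterior covariance of $m=\pi b$ then has trace at least $\pi^2/20\ge10^4\varepsilon^2$. By (17), the success probability is at most $0.12$. Thus $n\ge cd/(q\varepsilon)$, which suffices because $D\le Cq$.

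**Case 2: $r\ge\max\{C_2,2q+2\}$.** Draw $U,b$ as in Lemma 3, with $s^2=C_2/r\le1$. Let $\pi=r\varepsilon\le1$. An active gradient is

$$
g=\frac{U\xi+b}{\sqrt{2400\,dr}},\qquad\xi\sim\mathcal N(0,I_r).
$$

The standard Gaussian matrix $[U,b/s]$ has expected norm at most $2\sqrt d$. With probability at least $0.9$, therefore, $\|UU^\top+bb^\top\|\le400d$. On this event an active gradient has mean squared norm at most $1/3$, which gives Assumption 2. Also $\|\Gamma\|\le\varepsilon$ and $\operatorname{rank}\Gamma\le D$. The $j$th tail of $\Gamma$ is then at most $\varepsilon\max\{D-j,0\}\le\tau_j$, which gives Assumption 1.

We may assume that the measurement matrices have orthonormal columns. Rescale the active observations, and add independent noise of variance $\sigma$, to obtain the model of Lemma 3. Suppose that there are $t\le t_0:=c\,dr^2/q^2$ active minibatches. Then

$$
\mathbb E\big[d-\operatorname{tr}(I+s^2K_t)^{-1}\big]\le\mathbb E\log\det(I+s^2K_t)\le d/4 .
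$$

Given $U$ and the observations, $b$ is Gaussian with covariance $s^2(I+s^2K_t)^{-1}$. By Markov's inequality, with probability at least $1/2$ the conditional covariance of $m$ has trace at least

$$
\frac{\pi^2}{2400\,dr}\cdot\frac{s^2d}2=\frac{C_2\varepsilon^2}{4800}\ge10^4\varepsilon^2 .
$$

By (17), the success probability is at most $0.52$.

This bound persists at $\sigma=0$. For each fixed sequence of observations, all the matrices $Z_i^\top U$ have rank $q$ for almost every $U$. The joint density of $(U,b,y_1,\dots,y_t)$ therefore converges almost everywhere to its noiseless counterpart. By Scheffé's lemma, the laws converge in total variation.

If $n\le t_0/(10\pi)$, more than $t_0$ minibatches are active with probability at most $0.1$. The success probability is then at most $0.62$. Hence $n\ge c\,dD/(q^2\varepsilon)$. Together with (18), this proves Theorem 2. ∎

## C Lower Bounds on Memory

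### C.1 Proof of Proposition 1

Estimators with $\mathbb E\|R\|_F^2=\infty$ satisfy the bound for almost every law constructed below, so we may discard them. For any other estimator, define

$$
H=\mathbb ER^\top R+\frac{2d}q(I-\mathbb ER).
$$

Let $P$ be an orthogonal projector of rank $s$, and put $t=\operatorname{tr}((I-\mathbb ER)P)\ge0$. Since $RP$ has rank at most $q$,

$$
\mathbb E\|RP\|_F^2\ge\frac{\mathbb E(\operatorname{tr}RP)^2}q\ge\frac{(s-t)^2}q .
$$

Hence $\operatorname{tr}(HP)\ge((s-t)^2+2dt)/q\ge s^2/q$. It follows that fewer than $d/2$ eigenvalues of $H$ lie below $d/(2q)$. Thus $H\succeq\frac d{2q}\Pi$ for a projector $\Pi$ of rank at least $d/2$.

Let $U\in\mathbb R^{d\times r}$ be standard Gaussian. The chi-squared tail bound gives

$$
\Pr(\|\Pi U\|_F^2<dr/4)\le e^{-dr/32}.
$$

The union of these events over all $2^S$ estimators has probability below $1/2$. Also $\Pr(\|U\|>4\sqrt d)\le1/2$. Fix a matrix $U$ avoiding all these events, and let $g$ be a uniformly random column of $U/(4\sqrt d)$. Then $\|g\|\le1$, and for every estimator

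$$
\mathbb E\,g^\top Hg\ge\frac d{2q}\cdot\frac{dr/4}{16dr}=\frac d{128q}.\qquad∎
$$

### C.2 Proof of Theorem 3

Draw $b\sim\mathcal N(0,I_r)$ once. Let $g$ consist of $d/r$ identical blocks $(\xi+b)/(6\sqrt d)$, with fresh $\xi\sim\mathcal N(0,I_r)$. With probability at least $0.9$, $\|b\|^2\le10r$. The law then has rank $r$ and trace at most $1/3$, so it lies in $\mathcal P(\lambda)$.

Multiplying output block $i$ by $6\sqrt d$ gives an estimate $\widehat b_i$ of $b$. On success, the average of $\|\widehat b_i-b\|^2$ over the blocks is at most $36r\varepsilon^2$.

Let $N_i$ count the minibatches read between the first and last outputs of block $i$. Then $\sum_iN_i\le n$. For a uniformly random $i$, Markov's inequality shows that

$$
\|\widehat b_i-b\|^2\le144r\varepsilon^2\quad\text{and}\quad N_i\le4nr/d \tag{20}
$$

hold together with probability at least $0.81\cdot\frac34-\frac14>\frac13$.

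Now fix the read-only randomness, a block and a memory state. Start the algorithm from that state, and let it read at most $4nr/d$ fresh minibatches. The posterior of $b$ is Gaussian, and its precision has trace at most $r+4qnr/d$. The determinant of the precision is therefore at most $(1+4qn/d)^r$.

A ball of radius $\rho$ in $\mathbb R^r$ has volume at most $(2\pi e\rho^2/r)^{r/2}$. Bounding the posterior density by its maximum, this restarted run achieves (20) with probability at most

$$
\big(144e\,\varepsilon^2(1+4qn/d)\big)^{r/2}.
$$

In the actual run, the first output of block $i$ occurs at a stopping time, so the later minibatches are fresh given $b$. A union bound over the $2^S$ states at that time gives

$$
\tfrac13\le2^S\big(144e\,\varepsilon^2(1+4qn/d)\big)^{r/2}.
$$

Rearranging proves the theorem. ∎

## D In-Place Fine-Tuning

### D.1 Conditions and parameters

Let $j=\lceil C\log(2d/\varepsilon)\rceil\ge2$ and $\Lambda=2ej$. Take the signs in $a$ to be uniform and $2j$-wise independent. Set

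$$
\varepsilon'=\frac{\varepsilon}{400\sqrt\Lambda},\qquad
B=\min\{d,\lceil1/\varepsilon'\rceil\},\qquad
\omega=p\lceil d/B\rceil,\qquad
\alpha=\frac\varepsilon{50\beta\omega}.
$$

At each iteration, draw fresh $a$ and $Z$, run Algorithm 1 on $G^\top a/\sqrt\Lambda$ with accuracy $\varepsilon'$, and apply (5). For $p=1$, take $a=1$ and $\Lambda=1$.

### D.2 One-step accuracy

Fix $W$ and put $y=Z^\top\nabla F(W)^\top a$. We show that

$$
\Pr\big(\|\sqrt\Lambda\,\widehat y_{L+1}-y\|\le\varepsilon/200\big)\ge0.98. \tag{21}
$$

For $p=1$, this follows directly from Theorem 1.

In general, the inequalities of Khintchine and Minkowski give $\|a^\top Ha\|_{L^j}\le2j\operatorname{tr}H$ for every $H\succeq0$. Hence

$$
\Pr(a^\top Ha>\Lambda\operatorname{tr}H)\le e^{-j}. \tag{22}
$$

Let $g'=\Lambda^{-1/2}G^\top a\,\mathbf 1\{\|G^\top a\|^2\le\Lambda\}$, so that $\|g'\|\le1$. Let $P_r$ project onto the top $r$ eigenvectors of $\mathbb EG^\top G$. Apply (22) to $H=\mathbb E[G(I-P_r)G^\top]$ for each $r<d$. Except with probability $de^{-j}$, the law of $g'$ given $a$ lies in $\mathcal P(\lambda)$, and Theorem 1 applies to it.

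By (22), truncation changes a given minibatch with probability at most $e^{-j}$. There are $O(d/\varepsilon'^2)$ minibatches in the run. By Cauchy–Schwarz, the effect on the mean satisfies

$$
\mathbb E\big\|y-\sqrt\Lambda\,Z^\top\mathbb E[g'\mid a]\big\|\le e^{-j/2}.
$$

For a large constant in $j$, the following therefore hold together with probability at least $0.99$: the law is in $\mathcal P(\lambda)$, no minibatch is truncated, and the change in the mean is at most $\varepsilon/400$. Theorem 1 now gives (21).

### D.3 Proof of Theorem 4

Four-wise independence gives

$$
\mathbb E\|y\|^2=\|\nabla F(W)\|_F^2,\qquad \mathbb E\|y\|^4\le9\|\nabla F(W)\|_F^4 .
$$

By Hölder's inequality, $\mathbb E\|y\|\ge\|\nabla F(W)\|_F/3$.

On the event in (21), $\langle y,v\rangle\ge\|y\|-\varepsilon/100$. Outside it, $\langle y,v\rangle\ge-\|y\|$. Cauchy–Schwarz gives

$$
\mathbb E\langle y,v\rangle\ge\Big(\frac13-2\sqrt{0.02}\Big)\|\nabla F(W)\|_F-\frac\varepsilon{100}
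\ge\frac{\|\nabla F(W)\|_F}{20}-\frac\varepsilon{100}.
$$

Since $\|a(Zv)^\top\|_F^2\le\omega$, smoothness shows that the next iterate $W^+$ satisfies

$$
\mathbb EF(W^+)\le F(W)-\alpha\Big(\frac{\|\nabla F(W)\|_F}{20}-\frac\varepsilon{50}\Big).
$$

Take $J=1+\lceil2000\beta\Delta\omega/\varepsilon^2\rceil$, and stop at a uniform index in $\{0,\dots,J-1\}$. Telescoping bounds the expected gradient norm by $20\Delta/(\alpha J)+0.4\varepsilon\le\varepsilon$.

It remains to count resources. We have $D(\varepsilon')\le B$. If $B=d$, equation (6) bounds the cost of one iteration by $O(n^\star(\varepsilon'))$. Otherwise $B\ge1/\varepsilon'$, and (6) bounds it by $O(BD(\varepsilon')/\varepsilon')$. In both cases, $\lceil d/B\rceil$ iterations cost $O(n^\star(\varepsilon'))$ minibatches. Since $\nu D(\nu)$ is nondecreasing,

$$
n^\star(\varepsilon')\le(\varepsilon/\varepsilon')^2n^\star(\varepsilon)=O(\Lambda\,n^\star(\varepsilon)),
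$$

which gives the stated count. The working memory consists of the $B$ outputs, the $O(B)$ words of Algorithm 1, and $O(\Lambda)$ words of seeds for $a$ and $Z$. ∎
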